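# A DIRECT PROOF OF ADMISSIBILITY FOR A CLASS OF PENALTY FUNCTIONAL METHODS

Claude

*Autonomous unpublished manuscript*

A penalty method replaces a constrained minimization problem by a family of free ones, usually at the price of approximations which violate the constraint. Ilioi [4, Theorem 2] showed that this can be avoided when the penalty begins to act slightly inside the domain. The theorem concerns a convex, differentiable, coercive and strictly quasi-convex functional on a reflexive Banach space, with one convex differentiable constraint satisfying the Slater condition. If the ratio of the norms of the two gradients is bounded on the boundary and the penalty coefficient exceeds an explicit threshold, then the penalized solutions are admissible and converge weakly to the constrained solution.

The proof in [4] projects a supposedly inadmissible solution onto the domain. It then uses the subdifferential sum rule, the duality mapping, the description of the normal cone and the monotonicity of the gradient. Tatarenko and Nedić [7] prove a related result for linear constraints in $R^n$ by projections and Hoffman's error bound. The shortest other route known to us is the multiplier argument of exact penalization (see Bertsekas [2] and, for a smooth penalty, Li, Grigas and Atamtürk [5, Proposition 2]). There one obtains a multiplier from the Kuhn–Tucker theorem, bounds it, and compares the penalized functional with the Lagrangian.

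In the present paper we use neither projections nor multipliers. We minimize the *penalized* functional over the *admissible domain*. The minimum cannot be attained on the boundary, where a small step inwards lowers the value, and so by convexity it is a free minimum. Apart from the existence of a minimum, this needs only the definition of the dual norm and the intermediate value theorem, and it gives strict admissibility. The inward step is the familiar one of the method of feasible directions [9]. We also prove the convergence assertions, including those for which [4] refers to [3], by the usual argument of variational convergence [6].

One assertion of [4] has to be corrected. The penalized solutions need not be unique under the stated hypotheses, as an example in Section 3 shows. We therefore prove admissibility and convergence for every choice of solutions, and uniqueness when the objective or the function generating the penalty is strictly convex.

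**1.** Let $X$ be a real reflexive Banach space, and let $\|\cdot\|_*$ be the norm of its dual. Let $F,G:X\to]-\infty,\infty]$ be convex and lower semi-continuous, and suppose that the domain

$$C=\{x\in X;\ G(x)\leqslant 0\}\tag{1}$$

meets the effective domain $D(F)$. We assume that $F$ is coercive and strictly quasi-convex, the latter meaning that $F((x+y)/2)<\max\{F(x),F(y)\}$ for distinct $x,y\in D(F)$. The problem to be solved is

(P) *find $u\in C$ such that $F(u)=\inf\{F(x);\ x\in C\}$.*

Let $\varphi:[0,\infty[\to[0,\infty[$ be convex and differentiable, with

$$\varphi(0)=\varphi'(0)=0,\qquad \varphi'(t)\geqslant\alpha t\quad(t\geqslant0)\tag{2}$$

for some $\alpha>0$, and put $\varphi(\infty)=\infty$. For a constant $c>0$ and for $\lambda>0$ we set

$$p(x,\lambda)=c\,\varphi((G(x)+\lambda)_+)/\lambda,\qquad F_\lambda(x)=F(x)+p(x,\lambda),\tag{3}$$

and consider the problems

(P$_\lambda$) *find $u_\lambda\in X$ such that $F_\lambda(u_\lambda)=m(\lambda):=\inf\{F_\lambda(x);\ x\in X\}$.*

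We let $p(\cdot,0)$ be $0$ on $C$ and $\infty$ elsewhere, so that (P$_0$) is (P). By (2), $\varphi$ is increasing and

$$0\leqslant p(x,\lambda)\leqslant c\,\varphi(\lambda)/\lambda\to0\qquad(x\in C,\ \lambda\to0).\tag{4}$$

We use two standard facts [1]. A convex lower semi-continuous functional is weakly lower semi-continuous. If it is also coercive, it attains its infimum on every closed convex subset of $X$ on which it is not identically infinite. Thus every (P$_\lambda$), $\lambda\geqslant0$, has solutions. The solution $u$ of (P) is unique by strict quasi-convexity.

Two terms are used in [4] without definition, so we fix their meaning. The functional $F$ is *locally uniformly quasi-convex* if, for every $w\in D(F)$ and $0<\varepsilon<R$, there is $\delta>0$ such that

$$F((x+w)/2)\leqslant\max\{F(x),F(w)\}-\delta\qquad(x\in D(F),\ \varepsilon\leqslant\|x-w\|\leqslant R).\tag{5}$$

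The family (P$_\lambda$), (P) is *equiwellset* (cf. [8]) if, whenever

$$\lambda_k\to\lambda\ \text{ in }[0,\infty[,\qquad F_{\lambda_k}(x_k)-m(\lambda_k)\to0,\tag{6}$$

we have $m(\lambda_k)\to m(\lambda)$ and the distance from $x_k$ to the solution set of (P$_\lambda$) tends to zero. When that solution is unique, in particular for $\lambda=0$, this means that $x_k$ converges to it in norm. Constant sequences $\lambda_k$ give the well-posedness of each separate problem.

**Theorem 1.** *Under the hypotheses of this section, let (6) hold. Then (P$_\lambda$) has a solution $w$ such that, along a subsequence,*

$$x_k\xrightarrow{w}w,\qquad F(x_k)\to F(w),\qquad F_{\lambda_k}(x_k)\to m(\lambda).$$

*If $F$ is locally uniformly quasi-convex, this subsequence converges in norm.*

**Proof.** Let $y$ solve (P$_\lambda$). Then $F_{\lambda_k}(y)\to m(\lambda)$, by continuity if $\lambda>0$ and by (4) if $\lambda=0$. Hence $\limsup F_{\lambda_k}(x_k)\leqslant m(\lambda)$. Since $p\geqslant0$ and $F$ is coercive, we may pass to a subsequence with a weak limit $w$.

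We have $G(w)\leqslant\liminf G(x_k)$, and therefore $p(w,\lambda)\leqslant\liminf p(x_k,\lambda_k)$. For $\lambda>0$ this holds because $\varphi$ is continuous and increasing, and for $\lambda=0$ because $G(w)>0$ forces $p(x_k,\lambda_k)\to\infty$. Thus

$$m(\lambda)\leqslant F(w)+p(w,\lambda)\leqslant\liminf F(x_k)+\liminf p(x_k,\lambda_k)\leqslant\limsup F_{\lambda_k}(x_k)\leqslant m(\lambda).$$

So $w$ is a solution and $F_{\lambda_k}(x_k)\to m(\lambda)$. Moreover, $\limsup F(x_k)\leqslant m(\lambda)-p(w,\lambda)=F(w)$, whence $F(x_k)\to F(w)$.

Finally, suppose that (5) holds and that $\|x_k-w\|\geqslant\varepsilon>0$ along a further subsequence. The midpoints $(x_k+w)/2$ tend weakly to $w$, so $F(w)\leqslant\liminf F((x_k+w)/2)\leqslant F(w)-\delta$, which is impossible. ∎

**Remark 1.** In [4], $G$ is differentiable, and instead of its lower semi-continuity it is assumed that $C$ is closed and the $F_\lambda$ are lower semi-continuous. If $G$ is finite, this makes no difference, since the tangent inequality implies lower semi-continuity. If $G$ is only differentiable where it is finite, those assumptions still suffice, because the only other property we use is $G(w)\leqslant\liminf G(x_k)$ in the proof above. There $F(x_k)$ and $G(x_k)$, and hence $F_1(x_k)$, are eventually bounded above. So $F_1(w)$ and $G(w)$ are finite, and the tangent inequality at $w$ applies.

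**2.** Suppose now that $F$ and $G$ are Gâteaux differentiable wherever they are finite, and that

$$G(v)<0\quad\text{for some }v\in X.\tag{7}$$

By convexity, $G'(x)\neq0$ whenever $G(x)=0$. Our last hypotheses are

$$\beta=\sup\{\|F'(x)\|_*/\|G'(x)\|_*;\ x\in D(F),\ G(x)=0\}<\infty,\qquad c>\beta/\alpha,\tag{8}$$

where the supremum of the empty set is taken to be $0$.

**Theorem 2.** *Under the hypotheses of Sections 1 and 2, the following assertions hold.*

(a) *For every $\lambda>0$ the problem (P$_\lambda$) has solutions, and each solution satisfies $G(u_\lambda)<0$. In particular $u_\lambda\in C$.*

(b) *For any choice of these solutions, as $\lambda\to0$, $u_\lambda$ converges weakly to the unique solution $u$ of (P), and $\lim F_\lambda(u_\lambda)=\lim F(u_\lambda)=F(u)$.*

(c) *If $F$ is locally uniformly quasi-convex, the convergence is strong and the family (P$_\lambda$), (P) is equiwellset.*

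(d) *If $F$ or $\varphi$ is strictly convex, $u_\lambda$ is unique.*

**Proof.** (a) Let $S$ be the nonempty set of minimum points of $F_\lambda$ **on $C$**, and put $\kappa=c\varphi'(\lambda)/\lambda\geqslant c\alpha>\beta$.

Suppose that $G(z)=0$ for some $z\in S$. By (8), $\|F'(z)\|_*<\kappa\|G'(z)\|_*$, so there is a unit vector $d$ with $\kappa\langle G'(z),d\rangle<-\|F'(z)\|_*$. Then

$$\langle G'(z),d\rangle<0,\qquad \langle F_\lambda'(z),d\rangle=\langle F'(z),d\rangle+\kappa\langle G'(z),d\rangle<0.$$

For small $t>0$ the point $z+td$ lies in $C$ and gives $F_\lambda$ a smaller value than $z$, a contradiction. Hence $G<0$ on $S$.

Now take $z\in S$ and any $x\in X$ with $F_\lambda(x)\leqslant F_\lambda(z)$. On the segment $[z,x]$ we have $F_\lambda\leqslant F_\lambda(z)$ by convexity, and $G$ is finite, hence continuous. A zero of $G$ on this segment would belong to $S$, so there is none. Therefore $G(x)<0$ and $x\in S$. Thus $S$ is exactly the solution set of (P$_\lambda$), and (a) is proved.

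(b), (c) Theorem 1 applies to every subsequence of a sequence satisfying (6). With $\lambda_k\to0$ and $x_k=u_{\lambda_k}$ the only possible limit is $u$, which gives (b) and the strong convergence. With arbitrary sequences (6) it gives the equiwellset property.

(d) The case of strictly convex $F$ is immediate. Let $\varphi$ be strictly convex and suppose there are two distinct solutions. If the convex functional $(G+\lambda)_+$ takes different values at them, their midpoint lowers $F_\lambda$ by the strict convexity of $\varphi$. If it takes the same value, so does $F$, and the midpoint lowers $F_\lambda$ by the strict quasi-convexity of $F$. Both cases are impossible. ∎

The estimate of the rate given in [4] follows at once.

**Consequence.** *Under the hypotheses of Theorem 2, every solution of (P$_\lambda$), $\lambda>0$, satisfies*

$$F(u)\leqslant F(u_\lambda)\leqslant F_\lambda(u_\lambda)\leqslant F(u)+c\,\varphi(\lambda)/\lambda.\tag{9}$$

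**Proof.** Use in turn $u_\lambda\in C$, $p\geqslant0$, and $F_\lambda(u_\lambda)\leqslant F_\lambda(u)$ together with (4). ∎

**Remark 2.** The multiplier argument needs the gradient bound only at $u$, but it relies on the Kuhn–Tucker theorem and on the convexity of the Lagrangian. The proof of (a) does not need $F$ and $G$ to be convex. It applies unchanged if they are finite and differentiable, $F_\lambda$ is quasi-convex and attains its minimum on $C$, and $\|F'\|_*<\kappa\|G'\|_*$ wherever $G=0$.

**3.** We finish with an example showing that (d) needs an additional hypothesis and that the threshold in (8) cannot be lowered. Take

$$X=R,\qquad F(x)=-x+((x-1)_+)^2,\qquad G(x)=x.\tag{10}$$

The function $F$ is convex, continuously differentiable and coercive. It decreases strictly up to $x=3/2$ and increases strictly afterwards. It is therefore strictly quasi-convex and, by compactness, satisfies (5). Here $u=0$ and $\beta=1$.

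Put $a_n=4^{-n}$ for $n\geqslant0$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and

$$\varphi'(t)=a_n\ \text{ on }[a_n/2,a_n],\qquad\varphi'(t)=t\ \text{ for }t\geqslant1,$$

with $\varphi'$ affine on each interval $[a_{n+1},a_n/2]$. Then $\varphi'$ is continuous and nondecreasing, and $t\leqslant\varphi'(t)\leqslant2t$. With $\alpha=1$ and $c=2$, all the hypotheses of [4, Theorem 2] hold. For $\lambda=2a_n$, however,

$$F_\lambda'(x)=-1+\varphi'(x+2a_n)/a_n=0\qquad\text{for all }x\in[-3a_n/2,-a_n].$$

Every point of this interval solves (P$_\lambda$). Thus the uniqueness asserted in [4] fails for arbitrarily small $\lambda$, and so does any version of the equiwellset property which includes uniqueness. All these solutions are strictly admissible and tend to $u$, in agreement with Theorem 2.

Finally, keep (10) and take $\varphi(t)=t^2/2$, so that $\alpha=\beta=1$ and $F_\lambda'(0)=c-1$. If $c<\beta/\alpha$, the solution of (P$_\lambda$) is positive, and hence inadmissible, for every $\lambda>0$.

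## REFERENCES

1. Barbu V., Precupanu T. — *Convexity and Optimization in Banach Spaces*, Editura Academiei, București, and D. Reidel, Dordrecht, 1986.
2. Bertsekas D. P. — *Necessary and sufficient conditions for a penalty method to be exact*. Math. Programming, 9, 1975, 87–99.
3. Ilioi C. — *On the locally uniformly quasi-convex functionals and the penalty functional methods*. Boll. U. M. I., (6), 4B, 1986 (as cited in [4]).
4. Ilioi C. — *On a class of penalty functional methods for solution of convex optimization problems*. An. Șt. Univ. „Al. I. Cuza" Iași, s. I a, Matematică, 34, f. 1, 1988.
5. Li M., Grigas P., Atamtürk A. — *On the softplus penalty for constrained convex optimization*. arXiv:2305.12603, 2023.
6. Mosco U. — *Convergence of convex sets and of solutions of variational inequalities*. Advances in Math., 3, 1969, 510–585.
7. Tatarenko T., Nedić A. — *A smooth inexact penalty reformulation of convex problems with linear constraints*. arXiv:1808.07749, 2018.
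8. Zolezzi T. — *On equiwellset minimum problems*. Appl. Math. Optim., 4, 1978, 209–223.
9. Zoutendijk G. — *Methods of Feasible Directions*, Elsevier, Amsterdam, 1960.
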